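# Resolution limit for power-law latent features

Claude

*Autonomous unpublished manuscript*

## Abstract

Power-law covariance spectra can be generated by mixing $\ell$ Gaussian latent features with variances $m^{-\alpha}$ and adding isotropic Gaussian noise. We determine when $T$ samples of $N$ observed features resolve the exponent of this model, if $\ell$, the signal fraction $s$, and the overall scale are unknown. For fixed $\alpha>0$, proportionally growing $N$ and $T$, and $\ell\to\infty$, we prove a necessary and sufficient condition that changes form at $\alpha=1/4$ and $\alpha=1/3$. For $\alpha<1/4$ it reads $s^2NT\gg\ell^{3/2}$. For $1/4<\alpha\le1/3$ the strongest latent feature must reach the Baik–Ben Arous–Péché (BBP) strength, and for $\alpha>1/3$ the second strongest must reach it. The lower bound applies to every statistical procedure. It follows from an asymptotically exact formula for the total variation distance between two latent feature models of arbitrary rank, valid when their strengths stay uniformly below the BBP value and have a bounded power sum. For $\alpha<1/4$ and vanishing strengths we also find the optimal error bar above the limit.

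## I. Introduction

Power laws are routinely fitted to the covariance spectra of neural recordings, images, and other large data sets. Fleig [1] recently proposed a generative model for such spectra, in which $N$ observed features, sampled $T$ times, are noisy random mixtures of $\ell$ latent features with variances $m^{-\alpha}$. That work computes the bulk density and the outliers from the parameters. The first open problem it lists is the inverse one: how many samples and features does it take, at a given noise level, to resolve the power law?

The closest earlier results compare a structured model with pure noise. For finitely many spikes below the BBP transition [2], the limiting likelihood ratio was found by Onatski, Moreira, and Hallin [3], and Banerjee and Ma expressed it through signed cycles [4]. For very many equal latent variances, Brennan, Bresler, and Huang located the transition to Gaussian noise [5]. For the symmetric Wishart matrix, the exact transition profile [6] and a sequence of finer approximations [7] are known. Two structured models have been compared within the restricted class of low-degree polynomial tests [8, 9]. On the constructive side, Kong and Valiant estimate spectral moments by cycle averages [10].

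Resolving an exponent requires a comparison, against all tests, of two structured models. Their ranks may far exceed $N$, both may be easy to distinguish from noise, and both may be noiseless. We know of no earlier result that covers this situation. We compute the statistical distance between two such models and deduce the resolution limit of the model of [1]. No refinement of the spectral theory can pass this limit, because it holds for every function of the data matrix.

The answer is a condition on $s^2NT$, where $s=\mathrm{SNR}/(1+\mathrm{SNR})$ is the signal fraction. Let $N$ and $T$ grow proportionally, let $\ell\to\infty$ at any speed, and write $S_\alpha=\sum_{m\le\ell}m^{-\alpha}$. If $\ell$, $s$, and the scale are unknown, a valid confidence set can shrink to the true exponent exactly in the following cases.

| Exponent | Necessary and sufficient condition |
|---|---|
| $0<\alpha<1/4$ | $s^2NT/\ell^{3/2}\to\infty$ |
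| $\alpha=1/4$ | $s^2NT\sqrt{\log\ell}/\ell^{3/2}\to\infty$ |
| $1/4<\alpha\le1/3$ | $\liminf s^2NT/S_\alpha^2\ge1$ |
| $\alpha>1/3$ | $\liminf s^2NT/S_\alpha^2\ge4^\alpha$ |

The boundaries differ from the values $\alpha=1/2$ and $\alpha=1$ that organise the density in [1]. For $\alpha\le1/3$, latent structure is already detectable once $s^2NT\gg\ell$. Between that scale and the limit in the table, the data cannot be reliably distinguished from data whose latent variances are all equal.

Section II sets up the problem and states the main theorem. Section III gives the distance formula. Sections IV and V prove necessity and sufficiency, and Section VI finds the optimal error bar. Section VII discusses limitations. The appendices contain the proofs for Section III.

## II. Model and conventions

Throughout, $N,T\to\infty$ with $N/T\to q\in(0,\infty)$, and $n:=\sqrt{NT}$. The data matrix is $X=\gamma Z$, where $\gamma>0$ and

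$$
Z=\sum_m\sqrt{\theta_m/n}\;u_mv_m^{\mathsf T}+\sqrt{1-s}\,R,\qquad s=\frac1n\sum_m\theta_m. \tag{1}
$$

The entries of $u_m\in\mathbb R^T$, $v_m\in\mathbb R^N$, and $R\in\mathbb R^{T\times N}$ are independent standard Gaussians. We call $\theta_m$ the *strength* of channel $m$. A *profile* is a finite sequence $\theta_1\ge\theta_2\ge\dots\ge0$ with $s\le1$, extended by zeros, and $P_\theta$ denotes the law of $Z$. In these units the BBP transition of a single channel is at strength one.

The power-law model of [1] has the profile

$$
\theta_m=\frac{sn}{S_\alpha(\ell)}\,m^{-\alpha},\qquad 1\le m\le\ell. \tag{2}
$$

The case $\alpha=0$ is the *flat* model of Fleig and Nemenman [11]. Reference [1] sets the first latent variance to one and then removes this choice of units by dividing by $\gamma$, so its theory concerns $Z$. Accordingly, we treat $\gamma$ as a free parameter.

The central quantities are the power sums

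$$
p_r:=\sum_m\theta_m^r\quad(r\ge2),\qquad p_1:=n. \tag{3}
$$

The convention for $p_1$ includes the noise. For Eq. (2) and $r\ge2$ we have $p_r=\theta_1^rS_{r\alpha}(\ell)$. Primes always refer to a second model.

If $x_N\to x\in[0,\infty)$ and $\ell\to\infty$, then

$$
\frac{\log S_{x_N}(\ell)}{\log\ell}\to(1-x)_+,\qquad
\ell^{x_N-1}S_{x_N}(\ell)\to\int_0^1t^{-x}\,dt\in(0,\infty]. \tag{4}
$$

For constant $x_N$ these are integral comparisons. The general case follows because both left-hand sides are monotone in the exponent.

### A. The resolution limit

A confidence set $I(X)$ for the exponent is *honest at level* $1-\beta$, where $0<\beta<1$, if it contains $\alpha$ with probability at least $1-\beta$ for all $\alpha\ge0$, $\ell\ge1$, $s\in[0,1]$, and $\gamma>0$. It *resolves* the exponent along a sequence of models if $\sup_{a\in I}|a-\alpha|\to0$ in probability, the empty supremum being zero. Two sequences of laws are *mutually contiguous* if the same sequences of events have vanishing probability under both.

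**Theorem 1.** *Fix $\alpha>0$. Let $\ell\to\infty$, and let $s\in(0,1]$ and $\gamma$ depend arbitrarily on $N$. Consider the condition*

$$
\begin{cases}
p_4\to\infty,&0<\alpha\le1/4,\\
\liminf\theta_1\ge1,&1/4<\alpha\le1/3,\\
\liminf\theta_2\ge1,&\alpha>1/3.
\end{cases} \tag{5}
$$

*(a) If Eq. (5) fails, then along a subsequence the model is mutually contiguous with a model of the form (2) that has the same $\gamma$ and a fixed exponent $\alpha'\ne\alpha$. For $\alpha\le1/3$ one can take $\alpha'=0$. No estimator is consistent under both models, and no honest confidence set resolves the exponent.*

*(b) For each $\beta$ there is a single honest confidence set that resolves the exponent whenever Eq. (5) holds.*

Inserting Eq. (2) into Eq. (5) gives the table of the Introduction. The theorem includes the noiseless model and the critical strengths themselves.

## III. Statistical distance between latent feature models

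In this section the profile is arbitrary. We first show how well the power sums can be measured, and then that they determine the distance between two models.

### A. Cycle statistics

Following [4, 10], define for $r\le\min(N,T)$

$$
C_r(Z):=n^r\;\underset{t,\,i}{\operatorname{avg}}\;\prod_{j=1}^rZ_{t_ji_j}Z_{t_ji_{j+1}},\qquad i_{r+1}:=i_1. \tag{6}
$$

The average runs over distinct rows $t_1,\dots,t_r$ and distinct columns $i_1,\dots,i_r$. Let $\xi_r\sim\mathcal N(0,2r)$, $r\ge1$, be independent.

**Lemma 1.** *For every profile and every $r\ge1$,*

$$
\mathbb E\,C_r=p_r,\qquad \operatorname{Var}C_r\le c_r\,(1+p_{2r}/n), \tag{7}
$$

*where $c_r$ does not depend on the profile or on $N$. If $p_k$ is bounded for some fixed $k\ge2$, then any finitely many of the $C_r-p_r$, $r\ge2$, converge jointly in law and in covariance to the $\xi_r$.*

The proof is in Appendix C.

### B. The distance formula

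For two profiles define

$$
D^2:=\sum_{r\ge2}\frac{(p_r'-p_r)^2}{2r}, \tag{8}
$$

and let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Fix $\rho<1$, an integer $k\ge2$, and $K<\infty$. For any two sequences of profiles with $\theta_1,\theta_1'\le\rho$ and $p_k,p_k'\le K$,*

$$
d_{\rm TV}(P_\theta,P_{\theta'})=2\Phi(D/2)-1+o(1). \tag{9}
$$

*If $D\to D_\infty<\infty$, the log-likelihood ratio converges under $P_\theta$ to $\mathcal N(-D_\infty^2/2,D_\infty^2)$. If $D$ is bounded, the two laws are mutually contiguous.*

Within this class, testing one model against another is thus asymptotically the same as testing them from the numbers $p_r+\xi_r$. The ranks are unrestricted, and the low power sums may diverge. Every power law with fixed $\alpha>0$ and $\theta_1\le\rho$ qualifies, by taking $k>1/\alpha$.

The proof, in Appendix D, expresses the second law approximately as a differential operator applied to the first. The operator is a truncation of the ratio of their characteristic functions. Such ratios appear, as formal series, in the low-degree bounds of [8], which build on [12]. To obtain a statement about all tests, we control the truncation error in $L^1$ along a path of actual latent feature models.

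Theorem 2 suggests why Eq. (5) has three cases. A power sum is measured with vanishing relative error when it diverges. An individual strength is pinned down when it reaches one, since moving it then makes Eq. (8) diverge. For $\alpha\le1/3$, the sums $p_2$ and $p_3$ are used up by the unknowns $\ell$ and $s$, and the exponent needs a third number, either $p_4$ or $\theta_1$. For $\alpha>1/3$, the sum $p_3$ stays bounded as long as $\theta_1$ does, and the exponent needs both $\theta_1$ and $\theta_2$.

### C. Consistency checks

For finitely many channels against pure noise, Eq. (8) becomes

$$
D^2=-\frac12\sum_{m,m'}\bigl[\log(1-\theta_m\theta_{m'})+\theta_m\theta_{m'}\bigr].
$$

This is the variance in [3, 4] without its $r=1$ term, which is absent because both of our models have unit entry variance. For the flat noiseless model with $\ell\asymp NT$, the distance from noise is $D=NT/(2\ell)+o(1)$, in agreement with the threshold in [5].

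For a power law with $\theta_1\le\rho$, the distance from noise is given by

$$
D^2=\sum_{r\ge2}\frac{\theta_1^{2r}S_{r\alpha}(\ell)^2}{2r}. \tag{10}
$$

This quantifies the latent-rich collapse described in [1], now with $N$ and $T$ growing as well. For $\alpha<1/2$ we have $p_2\asymp s^2NT/\ell$, so by Eq. (7) the statistic $C_2$ detects the latent structure whenever $s^2NT\gg\ell$.

## IV. Below the limit: models that imitate the power law

We prove Theorem 1(a) by constructing the second model. Its last assertion then follows. Indeed, a resolving confidence set contains $\alpha'$ with vanishing probability under the first model, hence also under the second, which contradicts honesty. The argument for estimators is the same.

### A. Exponents up to $1/3$

If Eq. (5) fails, then along a subsequence $p_4$ is bounded and $\theta_1\le\rho<1$. For $\alpha\le1/4$ this uses $\theta_1^4=p_4/S_{4\alpha}\to0$. For $\alpha>1/4$ it uses the boundedness of $S_{4\alpha}$.

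Take the flat profile with $\ell'$ channels of strength $b$, where

$$
b=p_3/p_2\le\theta_1,\qquad \ell'=\lfloor p_2^3/p_3^2\rfloor\ge1. \tag{11}
$$

By Cauchy–Schwarz, $\ell'b\le p_2^2/p_3\le\sum_m\theta_m$, so $s'\le s\le1$. Jensen's inequality with weights $\theta_m^2/p_2$ gives $p_r'\le p_2b^{r-2}\le p_r$ for all $r\ge2$. For $r=2,3$ the only loss is the rounding of $\ell'$, so $p_r-p_r'\le b^r$. For $r\ge4$ we use $p_r\le p_4\rho^{r-4}$. Therefore

$$
D^2\le b^4+\frac{p_4^2}{8(1-\rho^2)}. \tag{12}
$$

Theorem 2 with $k=4$ gives mutual contiguity. Since $b^4\le p_4$, the total variation distance even tends to zero if $p_4\to0$.

As an illustration, consider the noiseless latent-rich simulation of [1] with $\alpha=0.3$, $N=400$, $T=800$, and $\ell=16000$. There $p_2\approx24$, $p_3\approx1.6$, and $p_4\approx0.20$. Equation (8) gives $D\approx12$ against pure noise. Against the flat model (11), which has $\ell'\approx5800$ and $s'\approx0.66$, it gives $D\approx0.04$. These numbers evaluate an asymptotic formula and are not finite-size bounds.

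### B. Exponents above $1/3$

Now $\theta_2\le\rho<1$ along a subsequence, so $\theta_1\le2^\alpha$. We keep the top channel and set $\theta_m'=\theta_1m^{-\alpha'}$ for $m\le\ell'$.

If $\alpha>1/2$, take any fixed $\alpha'>\alpha$ and $\ell'=\ell$. Then $s'\le s$, and $p_2$ and $p_2'$ are bounded.

If $1/3<\alpha\le1/2$, fix $\alpha'\in(1/3,\alpha)$ with $2^{\alpha-\alpha'}\rho<1$, and let $\ell'$ be the largest integer for which $p_2'\le p_2$. Then $1\le\ell'\le\ell$ and $0\le p_2-p_2'\le\theta_1^2$. Again $s'\le s$, because

$$
\sum_{m\le\ell'}(\theta_m'-\theta_m)
\le\frac1{\theta_{\ell'}}\sum_{m\le\ell'}(\theta_m'^2-\theta_m^2)
\le\frac1{\theta_{\ell'}}\sum_{m>\ell'}\theta_m^2
\le\sum_{m>\ell'}\theta_m.
$$

In either case, delete the first channel from both matrices and divide them by $\sqrt{1-\theta_1/n}$. This gives two models of the form (1), whose strengths are the remaining ones divided by $1-\theta_1/n$. Their top strengths stay uniformly below one, their third power sums are bounded, and their second power sums differ by $O(1)$. By Theorem 2 they are mutually contiguous.

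Undoing the scaling and adding back the independent first channel is the same random operation on both models, so it preserves contiguity. This proves Theorem 1(a). ∎

## V. Above the limit: a shrinking confidence set

### A. Construction

To include strengths exactly at the critical value, we supplement the cycle statistics by harmonic averages. For $j\ge1$, let $J_j$ be the smallest integer with $h_j:=\sum_{j<r\le J_j}1/r\ge j^4$, and put

$$
\bar C_j:=\frac1{h_j}\sum_{j<r\le J_j}\frac{C_r}{r}.
$$

Call a parameter $\vartheta=(\alpha,\ell,s,\gamma)$ *$c$-compatible* with the data if

$$
|Y-\mathbb E_\vartheta Y|\le c\,j\,\operatorname{sd}_\vartheta Y \tag{13}
$$

for all $Y=C_j(X)$ and $Y=\bar C_j(X)$ that are defined at the given $N$ and $T$. By Chebyshev's inequality, the true parameter fails this test with probability at most $2\sum_j(cj)^{-2}\le4/c^2$. The exponents of all $(2/\sqrt\beta)$-compatible parameters therefore form an honest confidence set $I$.

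Fix any $c\ge2/\sqrt\beta$. With probability at least $1-4/c^2$, every parameter $\vartheta'$ contributing to $I$ satisfies the deterministic inequalities

$$
|\mathbb E_\vartheta Y-\mathbb E_{\vartheta'}Y|\le c\,j\,(\operatorname{sd}_\vartheta Y+\operatorname{sd}_{\vartheta'}Y). \tag{14}
$$

As $c$ is arbitrary, it suffices to show that Eqs. (5) and (14) force $\alpha'\to\alpha$ for every sequence $\vartheta'$. We rescale so that $\gamma=1$, and pass to a subsequence on which all the limits below exist. Write $a=\lim\alpha'\in[0,\infty]$.

### B. Power sums and strong channels

Since $p_{2r}\le p_r^2$, Lemma 1 gives $\operatorname{sd}C_r(Z)=O(1+p_r/\sqrt n)$. Also, $C_r(\gamma'Z)=\gamma'^{2r}C_r(Z)$. Equation (14) for $C_1$ yields $|\gamma'^2-1|=O((1+\gamma'^2)/\sqrt n)$, so $\gamma'\to1$. For each fixed $r\ge2$ it then yields

$$
p_r'=(1+o(1))\,p_r+O(1). \tag{15}
$$

We claim that, for each fixed $m$,

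$$
\lim\theta_m\ge1\quad\Longrightarrow\quad\theta_m'/\theta_m\to1. \tag{16}
$$

Put $b=1$ if $\theta_1$ is bounded, and $b=\theta_1$ if $\theta_1\to\infty$. Fix an integer $k>\max(1,1/\alpha)$. By Eq. (15), both $p_k/b^k$ and $p_k'/b^k$ are bounded, so $\theta_m/b$ and $\theta_m'/b$ are $O(m^{-1/k})$. Let $x_m$ and $x_m'$ be their limits. Dominated convergence gives, for $r>k$,

$$
(\gamma'^{2r}p_r'-p_r)/b^r\to\delta_r:=\sum_m(x_m'^r-x_m^r).
$$

Suppose that $x$ and $x'$ first differ at index $i$, and let $y=\max(x_i,x_i')$. Only one of the two sequences takes the value $y$ from that index on. Hence $\delta_r/y^r$ tends to a nonzero integer as $r\to\infty$.

If $\theta_1\to\infty$, Eq. (15) gives $\delta_r=0$ for all $r>k$. Thus $x_m'=x_m=m^{-\alpha}$, which proves Eq. (16) in this case.

If $\theta_1$ is bounded, Lemma 1 gives $\operatorname{sd}\bar C_j\to\sqrt{2/h_j}\le\sqrt2/j^2$ under both models. Equation (14) then implies

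$$
\Bigl|\frac1{h_j}\sum_{j<r\le J_j}\frac{\delta_r}{r}\Bigr|\le\frac{2\sqrt2\,c}{j},\qquad j\ge k.
$$

If $y\ge1$, the $\delta_r$ eventually have one sign and modulus at least $1/2$, which contradicts this bound for large $j$. So $y<1$, and the two sequences agree wherever $x_m\ge1$. This proves Eq. (16).

### C. Identification of the exponent

*Case $\alpha>1/3$.* Equation (16) applies to $m=1,2$. Hence $2^{-\alpha'}=\theta_2'/\theta_1'\to2^{-\alpha}$.

*Case $1/4<\alpha\le1/3$.* Here $p_2,p_3\to\infty$ and $\theta_1'\sim\theta_1$. Equation (15) gives $S_{r\alpha'}(\ell')\sim S_{r\alpha}(\ell)\to\infty$ for $r=2,3$. The divergence at $r=3$ forces $\ell'\to\infty$ and $a\le1/3$. Taking the ratio of the logarithms and using Eq. (4), we find

$$
\frac{1-3a}{1-2a}=\frac{1-3\alpha}{1-2\alpha},
$$

so $a=\alpha$.

*Case $\alpha\le1/4$.* Since $p_r\ge p_4^{r/4}$ for $r=2,3$, the three sums $p_2,p_3,p_4$ diverge, and $p_r'\sim p_r$ for each. Consider the effective ranks

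$$
\ell_2:=p_2^3/p_3^2,\qquad \ell_3:=p_3^4/p_4^3,
$$

which do not depend on $\theta_1$. For the true model both are $\ell^{1+o(1)}$. Thus $\ell_3'\to\infty$ and $\log\ell_3'/\log\ell_2'\to1$.

The bound $\ell_3'\le S_{3\alpha'}(\ell')^4$ forces $\ell'\to\infty$ and $a\le1/3$. Equation (4) now gives $\log\ell_3'/\log\ell_2'\to\min(1,4-12a)$, so $a\le1/4$. By the second limit in Eq. (4),

$$
\frac{p_2'p_4'}{p_3'^2}\to\kappa(a):=\frac{(1-3a)^2}{(1-2a)(1-4a)}=1+\frac{a^2}{(1-2a)(1-4a)}, \tag{17}
$$

with $\kappa(1/4)=\infty$. The same ratio tends to $\kappa(\alpha)$, and $\kappa$ is strictly increasing on $[0,1/4]$. Hence $a=\alpha$, which proves Theorem 1(b). ∎

## VI. The optimal error bar

For $\alpha<1/4$ the exponent can be resolved even when every channel is far below the BBP strength. In that window, inverting Eq. (17) gives an explicit estimator that does not depend on the scale:

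$$
\hat\alpha:=\frac{\hat w}{1+3\hat w},\qquad \hat w:=\Bigl(1-\frac{C_3^2}{C_2C_4}\Bigr)_+^{1/2}. \tag{18}
$$

Define

$$
\sigma_*:=\frac{\sqrt8}{p_4\,\frac{d}{d\alpha}\log\kappa}=\frac{\sqrt2\,(1-2\alpha)(1-3\alpha)(1-4\alpha)}{\alpha\,p_4}. \tag{19}
$$

**Theorem 3.** *Fix $0<\alpha<1/4$, and suppose that $p_4\to\infty$ and $\theta_1\to0$, that is, $\ell^{3/2}\ll s^2NT\ll\ell^{2-2\alpha}$. Then $(\hat\alpha-\alpha)/\sigma_*$ converges in law to $\mathcal N(0,1)$. For every $h>0$ there is a power-law model with exponent $\alpha-h\sigma_*$ at total variation distance $2\Phi(h/2)-1+o(1)$ from the true one.*

The constant in Eq. (19) is therefore optimal. An estimator that was asymptotically normal and correctly centred under both models, with standard deviation $c\sigma_*$ and $c<1$, would force the larger distance $2\Phi(h/2c)-1$.

*Proof.* Write $\theta_m=b(\ell/m)^\alpha$. For $1\le r\le4$,

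$$
\sum_m\theta_m^r=\pi_r+O(\theta_1^r),\qquad \pi_r:=\frac{b^r\ell}{1-r\alpha}. \tag{20}
$$

The relative errors are $O(\ell^{4\alpha-1})=O(\theta_1^4/p_4)=o(1/p_4)$. Since $\theta_1\to0$, we also have $p_2,p_3\gg p_4$. Lemma 1 gives

$$
\log\frac{C_2C_4}{C_3^2}=\log\kappa(\alpha)+\frac{C_4-p_4}{p_4}+o_{\mathbb P}(1/p_4).
$$

As $C_4-p_4$ tends to $\mathcal N(0,8)$, the delta method proves the first claim.

For the second, put $\alpha'=\alpha-h\sigma_*$. Take $\theta_m'=b'(\ell_*/m)^{\alpha'}$ for $m\le\ell_*$, with the real numbers $b'$ and $\ell_*$ chosen to preserve $\pi_2$ and $\pi_3$. Then $b'/b$ and $\ell_*/\ell$ are $1+O(\sigma_*)$, and $\theta_1'\le(1+o(1))\theta_1$. Equation (20) holds for this profile too. The ratio

$$
\frac{\pi_1\pi_3}{\pi_2^2}=1+\frac{\alpha^2}{(1-\alpha)(1-3\alpha)}
$$

has positive derivative. So $\pi_1$ decreases by a relative amount of order $\sigma_*$, which dominates the error in Eq. (20). Hence $s'\le s\le1$ for large $N$.

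By Eqs. (17), (19), and (20), $p_r'-p_r\to0$ for $r=2,3$, and $p_4'-p_4\to-h\sqrt8$.

On the indices common to both profiles, $\theta_m'/\theta_m=(1+O(\sigma_*))(\ell/m)^{-h\sigma_*}$. There are $O(1+\sigma_*\ell)$ other indices, each of strength $O(b)$. Therefore

$$
\sum_m|\theta_m'^4-\theta_m^4|=O(\sigma_*)\sum_{m\le\ell}\theta_m^4\bigl(1+\log(\ell/m)\bigr)+O\bigl(b^4(1+\sigma_*\ell)\bigr)=O(1).
$$

It follows that $|p_r'-p_r|=O(r(2\theta_1)^{r-4})$, uniformly in $r\ge5$. Thus $D\to h$, and Theorem 2 applies with any $k>1/\alpha$. ∎

## VII. Discussion

We have found the exact condition under which the power-law latent feature model reveals its exponent. One consequence concerns the use of the model as a null hypothesis, as proposed in [1]. For $\alpha\le1/3$, data can reject pure noise overwhelmingly and agree with the power-law prediction, while carrying almost no evidence that the latent variances differ at all.

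The results assume Gaussian factors, isotropic noise, and proportional $N$ and $T$, and we have not bounded the speed of convergence in Eq. (9). The confidence set of Section V establishes attainability, and we make no claim that it is efficient at moderate sizes. Independent knowledge of $\ell$ or $s$ changes the problem. For $\alpha>1/2$, however, the models of Section IV B share the same $\ell$, so knowing it does not lower the limit.

Two questions remain outside this work. The first is the optimal error bar when the leading strengths do not vanish. The second is the distance formula when no fixed power sum is bounded, as in the flat model with $\ell\asymp N$ at fixed signal-to-noise ratio.

## Appendix A: Pairings and the Gaussian limit

For a polynomial $f=\sum_\nu f_\nu A^\nu$ in the entries of $A\in\mathbb R^{T\times N}$, let $\|f\|^2:=\sum_\nu\nu!\,f_\nu^2$. Let $H[f]$ be obtained by replacing each $A^\nu$ by the Hermite product $\prod_{t,i}\mathrm{He}_{\nu_{ti}}(R_{ti})$. Then $\mathbb E\,H[f]^2=\|f\|^2$. If $f=\langle F,A^{\otimes j}\rangle$ with $F$ symmetric, then $\|f\|^2=j!\,|F|^2$. In particular, the norm is invariant under orthogonal changes of variables.

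Put $\tau_r:=\operatorname{tr}[(A^{\mathsf T}A/n)^r]$. On polynomials in the symbols $\tau_r$, define a second norm $\|\cdot\|_*$ by making the monomials $\tau^{\mathbf j}=\prod_r\tau_r^{j_r}$ orthogonal, with squared norms

$$
z_{\mathbf j}:=\prod_r(2r)^{j_r}j_r!.
$$

The Wick map

$$
W:\tau^{\mathbf j}\mapsto W_{\mathbf j}(\xi):=\prod_r(2r)^{j_r/2}\,\mathrm{He}_{j_r}\bigl(\xi_r/\sqrt{2r}\bigr)
$$

is an isometry from this norm to $L^2$. For linear forms $L,L_i$ in the $\tau_r$, distinct powers of $L$ are orthogonal, and the standard Wick identities give

$$
\|L_1\cdots L_j\|_*\le\sqrt{j!}\prod_i\|L_i\|_*,\qquad W[e^L]=e^{L(\xi)-\|L\|_*^2/2}. \tag{A1}
$$

**Lemma 2.** *If $f$ is a polynomial in the $\tau_r$ of degree at most $2w$ in $A$, and $w^2=o(n)$, then $\|f\|^2=(1+O(w^2/n))\|f\|_*^2$, uniformly in $f$.*

*Proof.* We use the Gram matrix of pairings, familiar from orthogonal Weingarten calculus [13]. Different degrees are orthogonal in both norms, so assume that $f=\sum f_{\mathbf j}\tau^{\mathbf j}$ has degree exactly $2w$.

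For pairings $\pi,\pi'$ of $\{1,\dots,2w\}$, let $E_{\pi\pi'}$ be the zero–one tensor that requires row indices to agree along $\pi$ and column indices to agree along $\pi'$. The union of the two pairings consists of loops. If there are $j_r$ loops of length $2r$, then

$$
\langle E_{\pi\pi'},A^{\otimes2w}\rangle=n^w\tau^{\mathbf j}. \tag{A2}
$$

The pairs of type $\mathbf j$ form one orbit of the symmetric group, with stabiliser of size $z_{\mathbf j}$. There are therefore $(2w)!/z_{\mathbf j}$ of them.

The symmetric tensor of $f$ is thus $n^{-w}\sum c_{\pi\pi'}E_{\pi\pi'}$, with $c_{\pi\pi'}=f_{\mathbf j}z_{\mathbf j}/(2w)!$. Hence

$$
\|f\|^2=(2w)!\,c^{\mathsf T}Gc,\qquad \|f\|_*^2=(2w)!\,|c|^2,
$$

where $G$ is the Gram matrix of the tensors $n^{-w}E_{\pi\pi'}$. It has unit diagonal and nonnegative entries. By Wick's formula, each of its row sums equals

$$
n^{-2w}\,\mathbb E|u_1|^{2w}\,\mathbb E|v_1|^{2w}=\prod_{i=0}^{w-1}\Bigl(1+\frac{2i}T\Bigr)\Bigl(1+\frac{2i}N\Bigr)=1+O(w^2/n).
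$$

So $G-I$ has operator norm $O(w^2/n)$. ∎

**Lemma 3.** *For finitely many fixed polynomials $f$ in the $\tau_r$, the variables $H[f]$ converge jointly, in law and with all moments, to the $W[f]$.*

*Proof.* We use the theorems of Nualart and Peccati [14] and Peccati and Tudor [15]. They state that finitely many sequences in Wiener chaoses of fixed distinct orders converge jointly to independent Gaussians, provided their variances converge and, for each kernel $F$ of order $j$, the contractions $F\otimes_iF$ with $0<i<j$ tend to zero in norm.

Let $F$ be the symmetric tensor of $\tau_r$, and let $j=2r$. Symmetrising $F\otimes F$ gives the identity [14]

$$
\|\tau_r^2\|^2=2\|\tau_r\|^4+(j!)^2\sum_{i=1}^{j-1}\binom ji^2|F\otimes_iF|^2.
$$

By Lemma 2, $\|\tau_r\|^2\to2r$ and the left-hand side tends to $2(2r)^2$. So the contractions vanish, and the $H[\tau_r]$ converge jointly to the $\xi_r$. Gaussian hypercontractivity gives convergence of all moments.

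Now $W_{\mathbf j}(H[\tau_1],H[\tau_2],\dots)$ is a polynomial in $R$ with leading part $\tau^{\mathbf j}(R)$. Its projection onto the highest chaos is therefore $H[\tau^{\mathbf j}]$. Both it and its projection have squared $L^2$ norm tending to $z_{\mathbf j}$, so their difference tends to zero in $L^2$. Linearity and hypercontractivity finish the proof. ∎

## Appendix B: The Gaussian component of the data

Given the vectors $v_m$, the rows of $Z$ are independent Gaussians with covariance

$$
M:=(1-s)I+\frac1n\sum_m\theta_mv_mv_m^{\mathsf T}.
$$

The next lemma shows that almost all of this covariance acts as isotropic noise, even if $s=1$.

**Lemma 4.** *Let $p_k\le K$ and $\varepsilon=n^{-1/(4k)}$. For large $N$, uniformly in the profile, $M\succeq(1-\varepsilon)I$ with probability at least $1-e^{-n}$. This remains true if any one prescribed channel is omitted from the sum.*

*Proof.* Hölder's inequality gives $p_2\le n^{(k-2)/(k-1)}K^{1/(k-1)}=O(n^{1-1/k})$. For a unit vector $x$, the mean of $x^{\mathsf T}Mx$ is $1-O(1/n)$, with or without the omitted channel.

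For $a_m\ge0$ and independent standard Gaussians $g_m$, the inequality of Laurent and Massart [16] states that

$$
\mathbb P\Bigl(\sum_ma_m(g_m^2-1)\le-t\Bigr)\le\exp\Bigl(-\frac{t^2}{4\sum_ma_m^2}\Bigr).
$$

With $t=\varepsilon/4$ it yields $\mathbb P(x^{\mathsf T}Mx<1-\varepsilon/2)\le\exp(-cn^{1+1/(2k)})$.

Take a union bound over an $n^{-3}$-net of the unit sphere with at most $(3n^3)^N$ points. If $\operatorname{tr}M\le n^2$, passing from the net to the sphere changes the quadratic form by at most $2/n\le\varepsilon/2$. Finally, Jensen's inequality gives $\mathbb E\,e^{\operatorname{tr}M/4}\le2^{N/2}$, so $\mathbb P(\operatorname{tr}M>n^2)\le2^{N/2}e^{-n^2/4}$. The total failure probability is eventually below $e^{-n}$. ∎

Let $\varphi_y$ be the density of a matrix with independent $\mathcal N(0,y)$ entries. Lemma 4 gives

$$
P_\theta=\varphi_{1-\varepsilon}*\mu+\mu_0, \tag{B1}
$$

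with positive measures $\mu$ and $\mu_0$ of masses at most $1$ and $e^{-n}$. The law of $Z$ conditioned on any one $v_m$ has a decomposition of the same kind.

## Appendix C: Moments of the cycle statistics

We prove Lemma 1. For small $A$, Gaussian integration gives

$$
\mathbb E\,e^{\langle A,Z\rangle}=e^{(1-s)|A|^2/2}\prod_m\det(I-\theta_mA^{\mathsf T}A/n)^{-1/2}=\exp\sum_{r\ge1}\frac{p_r\tau_r}{2r}.
$$

The coefficient of $\tau^{\mathbf j}$ is $\prod_rp_r^{j_r}/z_{\mathbf j}$. By Eq. (A2) and the orbit count,

$$
\mathbb E\prod_{a=1}^{2w}Z_{t_ai_a}=n^{-w}\sum_{\pi,\pi'}\;\prod_{\text{loops}}p_{\text{length}/2}. \tag{C1}
$$

Here $\pi$ pairs factors in equal rows and $\pi'$ pairs factors in equal columns. For one cycle in Eq. (6) there is exactly one such pair, and it forms one loop. Thus $\mathbb E\,C_r=p_r$.

For $\mathbb E\,C_r^2$, apply Eq. (C1) to two independent, uniformly chosen cycles. The powers of $n$ cancel. Call a pair in $\pi$ or $\pi'$ *crossing* if it joins the two cycles. The term without crossing pairs is $p_r^2$, so the other terms sum to the variance.

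In such a term every loop contains a crossing pair. Otherwise the loop would follow the unique pairings within one cycle and exhaust that cycle, leaving no crossing pair anywhere. By parity, every loop contains at least two. A row or column shared by the cycles carries at most two crossing pairs. A term with $j$ loops therefore requires at least $j$ shared rows and columns in total, which has probability $O(n^{-j})$. The terms with loop lengths $2r_1,\dots,2r_j$, where $\sum r_i=2r$, thus contribute $O(\prod_ip_{r_i}/n)$, with one factor $1/n$ per loop.

The terms in which all $r_i=1$ do not depend on the profile. They sum to the pure-noise variance

$$
V_r=\frac{2r\,n^{2r}}{(N)_r(T)_r}\to2r,
$$

where $(N)_r$ is the falling factorial. For $r\ge2$ the factor $2r$ counts the labellings of a cycle, and for $r=1$ it is the variance of a squared Gaussian.

For the other terms, let $x$ equal $\theta_m$ with probability $\theta_m/n$, and zero with probability $1-s$. Then $p_i/n=\mathbb E\,x^{i-1}$. With $\omega=p_{2r}/n$, Jensen's inequality gives $\prod_i(p_{r_i}/n)\le\omega^{(2r-j)/(2r-1)}$. Since $1\le j\le2r-1$,

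$$
0\le\operatorname{Var}C_r-V_r\le c\,\bigl(\omega^{1/(2r-1)}+\omega\bigr), \tag{C2}
$$

with $c$ independent of the profile and of $N$. This proves Eq. (7).

Now let $p_k$ be bounded and $r\ge2$. Then $\theta_1$ is bounded and $p_2=o(n)$, so $\omega\to0$ and $\operatorname{Var}C_r\to2r$.

On the event of Lemma 4, realise $Z$ as $\sqrt{1-\varepsilon}\,R_0+Y$. Off that event, let $Z=Y$. Here $R_0$ is a standard Gaussian matrix independent of $Y$ and of the event. The multilinear polynomial $C_r(R_0)$ is orthogonal to all polynomials of lower degree in $R_0$. Therefore

$$
\mathbb E[C_r(Z)\,C_r(R_0)]=(1-O(e^{-n}))(1-\varepsilon)^rV_r\to2r.
$$

It follows that $C_r(Z)-p_r-C_r(R_0)\to0$ in $L^2$.

Finally, $n^{-2r}(N)_r(T)_r\,C_r$ is the part of $\tau_r$ made of monomials with $r$ distinct rows and $r$ distinct columns. This part is unchanged by $H$, is orthogonal to the rest, and has the same limiting squared norm $2r$ as $\tau_r$. So $C_r(R)-H[\tau_r]\to0$ in $L^2$, and Lemma 3 completes the proof. ∎

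## Appendix D: Proof of the distance formula

Write $\Delta_r=p_r'-p_r$. For $r\ge k$ we have $|\Delta_r|\le K\rho^{r-k}$. Passing to subsequences, assume that each $\Delta_r$ has a limit $\delta_r\in[-\infty,\infty]$. If one limit is infinite, then $D\to\infty$, and by Lemma 1 the corresponding $C_r$ separates the two laws. Equation (9) holds in this case.

Otherwise $D^2\to D_\infty^2=\sum\delta_r^2/(2r)<\infty$. With $g$ a standard Gaussian, we prove that for every $c>0$

$$
\|P_{\theta'}-cP_\theta\|_1\to\mathbb E\bigl|e^{D_\infty g-D_\infty^2/2}-c\bigr|. \tag{D1}
$$

At $c=1$ this is Eq. (9). In general, the left-hand side equals $1+c-2\mathbb E_\theta\min(\Lambda,c)$, where $\Lambda$ is the likelihood ratio. The function $\mathbb E_\theta\min(\Lambda,c)$ is concave in $c$, with right derivative $P_\theta(\Lambda>c)$. Hence Eq. (D1) gives the lognormal limit of $\Lambda$. That limit is positive and has mean one, so Le Cam's first lemma gives mutual contiguity.

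### 1. The lower bound

By Lemma 1, the vector $(C_r-p_r)_{2\le r\le J}$ tends to $(\xi_r)$ under $P_\theta$ and to $(\xi_r+\delta_r)$ under $P_{\theta'}$. The norm $\|\cdot\|_1$ does not increase on passing to a statistic, and it is lower semicontinuous under weak convergence. Letting $J\to\infty$ gives the lower bound in Eq. (D1).

### 2. Derivatives of the smoothed law

Put $\eta=n^{-2}$ and $Q_\theta=P_\theta*\varphi_\eta$. By Eq. (B1) and Pinsker's inequality for the two Gaussian densities, $\|Q_\theta-P_\theta\|_1=O(n\eta+e^{-n})\to0$.

For an even polynomial $f$, write $f(\partial)$ for the corresponding differential operator. Rodrigues' formula gives $\|f(\partial)\varphi_y\|_1=\mathbb E|H[f(\cdot/\sqrt y)]|$. Apply this to the two parts of $Q_\theta$ given by Eq. (B1), with $y=1-\varepsilon+\eta$ and $y=\eta$. Convolution with a positive measure multiplies an $L^1$ norm by at most its mass. If $\deg f\le\log^5n$, we obtain, for large $N$,

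$$
\|f(\partial)Q_\theta\|_1\le\mathbb E|H[f]|+O\bigl(\varepsilon\log^5n+e^{-n}n^{\log^5n}\bigr)\|f\|\le2\|f\|. \tag{D2}
$$

The same bound holds for the smoothed conditional law $Q_{\theta|v_m}$, uniformly in $v_m$.

### 3. A path of profiles

Linear interpolation of the strengths could move a power sum far from both of its end values. We interpolate the counting functions instead.

Let $\mathcal N(x)=\#\{m:\theta_m>x\}$, so that $\sum_m\theta_m^r=\int_0^\rho rx^{r-1}\mathcal N(x)\,dx$ for $r\ge1$. Choose an integer $J$ larger than the lengths of both profiles. For $0\le i\le J$, put

$$
\mathcal N_i=\bigl\lfloor(1-i/J)\,\mathcal N+(i/J)\,\mathcal N'\bigr\rfloor.
$$

Each $\mathcal N_i$ is the counting function of a profile, since rounding down preserves the constraint $s\le1$. Join consecutive profiles by straight segments, to obtain a path $\theta(t)$ from $\theta(0)=\theta$ to $\theta(1)=\theta'$.

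Because the profiles are sorted, the counting function on the $i$-th segment lies between $\mathcal N_i$ and $\mathcal N_{i+1}$. It is therefore within $2$ of $(1-i/J)\mathcal N+(i/J)\mathcal N'$. Consequently,

$$
\theta_1(t)\le\rho,\qquad p_k(t)\le K+2,\qquad |p_r'-p_r(t)|\le|\Delta_r|+2\rho^r. \tag{D3}
$$

In particular, Eq. (D2) holds uniformly along the path.

The $\ell^1$ distance between sorted profiles equals the $L^1$ distance between their counting functions. For each $x$, the sequence $\mathcal N_i(x)$ is monotone in $i$. Hence

$$
\int_0^1\sum_m|\dot\theta_m|\,dt=\int_0^\rho|\mathcal N-\mathcal N'|\,dx\le2n. \tag{D4}
$$

### 4. Differentiation along the path

With $B=A^{\mathsf T}A/n$, the characteristic function of $Q_\theta$ satisfies

$$
\log\widehat Q_\theta(A)=-\frac{1+\eta}2|A|^2+\frac12\sum_m\operatorname{tr}\bigl[\theta_mB-\log(I+\theta_mB)\bigr].
$$

Let $d=\lceil\log^2n\rceil$. A finite geometric expansion gives

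$$
\frac{\partial\log\widehat Q_\theta}{\partial\theta_m}=\frac12\sum_{r=2}^d\theta_m^{r-1}\operatorname{tr}(-B)^r+\frac{\theta_m^d}2\operatorname{tr}\bigl[(-B)^{d+1}(I+\theta_mB)^{-1}\bigr].
$$

To interpret the remainder, put $h_v(A)=v^{\mathsf T}B^{d+1}v$. For a standard Gaussian vector $v$,

$$
\mathbb E\bigl[h_v\,e^{-\theta_mv^{\mathsf T}Bv/2}\bigr]=\operatorname{tr}\bigl[B^{d+1}(I+\theta_mB)^{-1}\bigr]\det(I+\theta_mB)^{-1/2}.
$$

The exponential is the characteristic function of channel $m$ given $v_m=v$. Inverting the Fourier transform therefore gives the exact identity

$$
\frac{\partial Q_\theta}{\partial\theta_m}=\frac12\sum_{r=2}^d\theta_m^{r-1}\tau_r(\partial)Q_\theta+\frac{\theta_m^d}2\,\mathbb E_{v_m}\bigl[h_{v_m}(\partial)Q_{\theta|v_m}\bigr]. \tag{D5}
$$

Define

$$
L_t=\sum_{r=2}^d\frac{p_r'-p_r(t)}{2r}\,\tau_r,\qquad e_d(L)=\sum_{j=0}^d\frac{L^j}{j!},\qquad G_t=e_d(L_t)(\partial)\,Q_{\theta(t)}.
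$$

Then $G_1=Q_{\theta'}$. By Eq. (D3), $\|L_t\|_*\le K_1$ for a constant $K_1$.

Multiply Eq. (D5) by $\dot\theta_m$ and sum over $m$. The first term becomes $-\dot L_t(\partial)Q_{\theta(t)}$. Since the derivative of $e_d(L_t)$ is $\dot L_te_{d-1}(L_t)$, all but the last order cancel:

$$
\dot G_t=-\frac{(\dot L_tL_t^d)(\partial)}{d!}\,Q_{\theta(t)}+\frac12\sum_m\dot\theta_m\theta_m^d\,\mathbb E_{v_m}\bigl[(e_d(L_t)h_{v_m})(\partial)Q_{\theta(t)|v_m}\bigr]. \tag{D6}
$$

All polynomials here have degree $O(\log^4n)$, so Lemma 2 and Eq. (D2) apply.

For the first term, $\rho<1$ gives $\|\dot L_t\|_*=O(\sum_m|\dot\theta_m|)$. By Eq. (A1), its $L^1$ norm is

$$
O\Bigl(\frac{\sqrt{d+1}\,K_1^d}{\sqrt{d!}}\sum_m|\dot\theta_m|\Bigr).
$$

For the second term, rotational invariance gives $\|e_d(L_t)h_v\|=|v|^2\|e_d(L_t)(B^{d+1})_{11}\|$. Let $L_t^+$ be $L_t$ with its coefficients replaced by their absolute values. The monomial coefficients of $e_d(L_t)(B^{d+1})_{11}$ are dominated in modulus by those of $e_d(L_t^+)\tau_{d+1}$. Since $L_t^+$ does not involve $\tau_{d+1}$, Lemma 2 and Eq. (A1) give

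$$
\|e_d(L_t)h_v\|\le2|v|^2\sqrt{2(d+1)}\;e^{K_1^2/2}.
$$

The second term thus has $L^1$ norm $O(N\sqrt d\,\rho^d\sum_m|\dot\theta_m|)$.

Both coefficients of $\sum_m|\dot\theta_m|$ decay faster than any power of $n$. The identity $G_1-G_0=\int_0^1\dot G_t\,dt$ holds pointwise for Fourier transforms, and by these bounds it also holds in $L^1$. With Eq. (D4) we conclude that

$$
\|Q_{\theta'}-e_d(L_0)(\partial)Q_\theta\|_1\to0. \tag{D7}
$$

### 5. The upper bound

The norms $\|e_d(L_0)\|$ are bounded. Equations (D2) and (D7) give

$$
\|P_{\theta'}-cP_\theta\|_1\le\mathbb E\bigl|H[e_d(L_0)]-c\bigr|+o(1).
$$

Let $L=\sum_{r\ge2}\delta_r\tau_r/(2r)$, so that $\|L\|_*=D_\infty$. The geometric bound on $\Delta_r$ gives $L_0\to L$ in $\|\cdot\|_*$. By Eq. (A1), $e_d(L_0)\to e^L$ in the completion of this norm.

Given $\delta>0$, choose a fixed polynomial $f$ within $\delta$ of $e^L$. By Lemma 2, replacing $e_d(L_0)$ by $f$ changes the last expectation by at most $\delta+o(1)$. By Lemma 3, $\mathbb E|H[f]-c|\to\mathbb E|W[f]-c|$, and this is within $\delta$ of $\mathbb E|W[e^L]-c|$. By Eq. (A1), the latter is the right-hand side of Eq. (D1). Letting $\delta\to0$ proves Theorem 2. ∎
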